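# Ambiguous Dynamic Treatment Regimes with a Sufficient State: A Minimax Approach to Bounded Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saghafian (2021) evaluates treatment regimes under bounded unobserved confounding in two ways: by weighting whole trajectories, and by a one-step Bellman equation on a belief state. We determine how far these approaches can be improved. We consider finite models with horizon $T$, gain in $[0,1]$, treatment probabilities bounded away from zero, and a known state that is Markov under intervention. Confounders may have arbitrary memory, but move each propensity by at most a factor $e^{\varepsilon}$ from its average given the state, where $\varepsilon\le1$. When the state coverage coefficient is polynomial in $T$ and at least $T^2$, the minimax error with unlimited data has order $\min\{1,\varepsilon T^{3/4}(\log T)^{1/4}\}$. A multi-step Bellman equation attains this order. Trajectory weighting does not, and neither does any method that uses only one-step transitions. For fixed action and observation alphabets, we also find the minimax error at all sample sizes above a polynomial threshold: it decreases only logarithmically before reaching its limit. The lower bounds use a single hidden bit. They also show that the one-step bounds in Proposition 4(ii) of Saghafian (2021), computed under the data distribution, can exclude the true value.

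## 1. Introduction

Observational records of long treatment courses pose two difficulties. Few subjects follow a proposed regime from start to finish, and physicians act on information that is not recorded. The usual remedy for the first difficulty is to pool subjects who are in the same state. Without confounding, this gives polynomial sample complexity when the data cover the relevant states (see, e.g., Xie et al. 2019). The usual remedy for the second is to bound the influence of the unrecorded information (Rosenbaum 2002).

Saghafian (2021) combines the two in his theory of *Ambiguous Dynamic Treatment Regimes (ADTRs)*, which evaluates a regime over a cloud of causal models. Under *Bounded Unobservable Confounding (BUC)* with parameter $\eta=e^\varepsilon$, his Proposition 2 bounds the value within a factor $\eta^{T}$ of a trajectory importance sampling estimate. His Proposition 4 states similar bounds for V-Learning (Luckett et al. 2020), which pools subjects by their belief about the hidden state. He notes that the trajectory bounds can be conservative. This raises a natural question: how much does a sufficient state help when the data are confounded?

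Existing results address neighboring cases. Namkoong et al. (2020) show that small confounding at every decision can accumulate into a large bias. Kallus and Zhou (2020) and Bruns-Smith (2021) obtain bounds for memoryless confounders. Bruns-Smith and Zhou (2023) assume that the observed data are Markov, which they show is nearly equivalent to memorylessness under faithfulness. For memoryless confounders, Kausik et al. (2024) prove error bounds of $O(\varepsilon T)$ and $\Omega(\varepsilon)$ in our normalization. They also show that, with memory, one-step methods can fail even without confounding. In the belief-state setting, confounders have memory and the state is Markov under intervention, but it need not be Markov in the data. To our knowledge, no minimax rate was known for this setting.

We obtain matching upper and lower bounds. Under the conditions of Section 2, and with a coverage coefficient that is polynomial in $T$ and at least $T^2$, the worst-case errors have the following orders, each capped at one.

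| Method | Worst-case error |
|---|---|
| Best use of unlimited one-step transitions | $\varepsilon T\sqrt{\log T}$ |
| Trajectory importance sampling, unlimited data | $\varepsilon T$ |
| Best use of unlimited trajectories | $\varepsilon T^{3/4}(\log T)^{1/4}$ |
| Best use of $n$ trajectories, $n$ above a polynomial threshold | $\varepsilon T^{3/4}(\log T)^{1/4}+\varepsilon T\sqrt{\log T/\log n}$ |

The exponent $3/4$ balances two biases. Following a subject for $k$ periods accumulates a bias of order $\varepsilon k$. Pooling imports the bias that other subjects acquired on their way to the same state, which coverage limits to roughly $\varepsilon\sqrt T$. The errors of the $T/k$ blocks add in squares, so the total is roughly $\varepsilon\sqrt{T/k}\,(k+\sqrt T)$. This is smallest near $k=\sqrt T$. Our main construction shows that no other use of the data improves on this order.

Multi-step importance weighting is not new (Precup et al. 2000). Yuan et al. (2021) and Hu and Wager (2023) use partial trajectories to trade bias against variance in unconfounded data. Here both sides of the trade-off are confounding biases, and they persist with unlimited data.

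## 2. The Framework

All sets are finite. In period $t\in\{1,\dots,T\}$, a subject has a hidden state $S_t$, an observation $O_t\in\mathscr O$, and an action $A_t\in\mathscr A$. The first observation is fixed. Let $\mathbf H^o_t\triangleq(O_1,A_1,\dots,O_t)$, and let $\mathbf H^u_t$ also include $S_1,\dots,S_t$. A *model* specifies the law of $S_1$, the law of $(S_{t+1},O_{t+1})$ given $(\mathbf H^u_t,A_t)$, and a behavior policy $\lambda_t(a\mid \mathbf H^u_t)$.

The analyst knows a *design*, which consists of:

- a state recursion $Z_{t+1}=\tau_t(Z_t,A_t,O_{t+1})$, with $Z_1$ fixed;
- an evaluation policy $\mu_t(a\mid Z_t)$;
- an overall gain $\Gamma(\mathbf H^o_{T+1})\in[0,1]$.

Let $P^b$ and $P^e$ be the laws under the behavior and evaluation policies, and let $d^b_t$ and $d^e_t$ be the corresponding laws of $Z_t$. The estimand is $V\triangleq\mathbb E^e[\Gamma]$. Write $b_t(a\mid z)\triangleq P^b(A_t=a\mid Z_t=z)$. We consider models that satisfy the following conditions for all $t\le T$.

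**(C1) Sufficiency.** There is a kernel $p_t$ such that, under every policy that uses only the observed history, $O_{t+1}$ has law $p_t(\cdot\mid Z_t,A_t)$ given $(\mathbf H^o_t,A_t)$.

**(C2) BUC.** $e^{-\varepsilon}\le\lambda_t(a\mid \mathbf H^u_t)/b_t(a\mid Z_t)\le e^{\varepsilon}$, where $0<\varepsilon\le1$.

**(C3) Positivity.** $\lambda_t(a\mid \mathbf H^u_t)\ge c_0$.

**(C4) Coverage.** $d^e_t(z)\le C\,d^b_t(z)$ for all $z$.

The belief in a partially observable Markov decision process (POMDP) satisfies (C1). So does the vector of beliefs for a finite cloud of POMDPs. Condition (C2) is the BUC condition in Section 6 of Saghafian (2021) when physicians use the observed history only through the state. Condition (C4) is the usual concentrability condition, and it is an addition to his assumptions. Throughout,
$$L\triangleq\min\{T,\log(3C)\}.$$

We fix $c_0\in(0,1/3]$ and upper bounds, at least 2 and 4 respectively, on $|\mathscr A|$ and $|\mathscr O|$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on these three numbers. The same is true of the threshold implicit in "$T$ large."

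**Definition 1 (Minimax Errors).** For a given form of data, the minimax error is
$$\sup_{\text{design}}\ \inf_{\hat V}\ \sup_{\text{model satisfying (C1)–(C4)}}\mathbb E|\hat V-V|.$$
We denote it by:

- $R_\infty$, when $\hat V$ is given the exact law of $\mathbf H^o_{T+1}$ under $P^b$;
- $R^{[k]}$, when $\hat V$ is given only the exact law of each *$k$-window* $(Z_t,A_t,O_{t+1},\dots,A_{t+k-1},O_{t+k})$;
- $R_n$, when $\hat V$ is given $n$ independent observed trajectories, and designs have at most $N$ states per period.

## 3. Analyzing ADTRs via Block V-Learning

Divide the horizon into consecutive blocks of $k\le T$ periods, the last possibly shorter. For a period $s$ in the block that starts at $t$, define
$$X_s\triangleq(Z_t,A_t,O_{t+1},\dots,O_s,A_s),\qquad f_s(o\mid x)\triangleq P^b(O_{s+1}=o\mid X_s=x).$$
In particular, $X_t=(Z_t,A_t)$.

**Definition 2 (Block V-Learning).** Let $P^{(k)}$ be the law obtained by drawing actions from $\mu$ and observations from $f_s(\cdot\mid X_s)$. Let $V^{(k)}$ be the mean of $\Gamma$ under $P^{(k)}$. The estimator $\hat V^{(k)}_n$ replaces each $f_s$ by empirical conditional frequencies, chosen arbitrarily at unseen values of $X_s$.

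This applies the g-formula of Robins (1986) within each block. For additive gains, it solves a $k$-step weight-adjusted Bellman equation. At the population level, $k=1$ gives tabular V-Learning and $k=T$ gives trajectory importance sampling.

**Proposition 1 (Bias).** *Under (C1)–(C4):*

*(i)* $\ |V^{(k)}-V|\le \mathrm{TV}(P^e,P^{(k)})\le\psi(k)\triangleq33\,\varepsilon T\sqrt{L/k}+9\,\varepsilon\sqrt{Tk}$.

*(ii)* $\ |V^{(1)}-V|\le3\varepsilon\sqrt{CT/c_0}$.

Neither bound depends on the number of hidden or observed states. The next result accounts for sampling error.

**Proposition 2 (Sampling Error).** *Suppose (C1)–(C4) hold, with at most $N$ states per period. Let $B\triangleq|\mathscr A||\mathscr O|/c_0^2$. If $B^k\le\sqrt n$, then*
$$\mathbb E|\hat V^{(k)}_n-V|\le2\psi(k)+2TNC\,n^{-1/8}.$$

## 4. A Cloud of Hard Models

We construct models indexed by $\theta\in\{-1,0,1\}$. In the data, a small group of subjects accumulates confounding through a random walk of treatments. These subjects then enter the states visited by the evaluation policy, carrying exactly enough bias to conceal $\theta$.

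### 4.1. The Construction

Given positive integers $\ell,h,k,J$ with $k\le h$, set
$$q\triangleq2^{-\ell},\quad M\triangleq\lceil2\sqrt J\rceil,\quad \kappa\triangleq\min\Big\{\frac\varepsilon4,\frac1{8h\sqrt J}\Big\},\quad u(x)\triangleq\tanh(\kappa x),\quad\delta\triangleq u(h).$$

Actions are $\pm1$, and the evaluation policy always chooses $+1$. The state $Z_t$ consists of a *status* and a *score*. The hidden state is $(Z_t,U_t)$, where the bit $U\in\{\pm1\}$ starts uniform and changes only when it is redrawn uniformly. The *mass* of a set of subjects is its probability under $P^b$.

The behavior policy is uniform except where we call it *informative*, in which case
$$\lambda(a\mid U)=e^{\kappa aU}/(2\cosh\kappa).$$
We say that $U$ has *level* $x$ given some information if its conditional mean is $u(x)$. Equivalently, its conditional law is proportional to $e^{\kappa xU}$. By Bayes' rule, an informative action $a$ moves the level from $x$ to $x+a$.

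The process has three phases.

1. **Gate ($\ell$ periods).** The status records whether all actions so far were $+1$. Subjects for whom this holds at the end are *selected*. They have mass $q$.

2. **Preparation.** Selected subjects wait. Every other subject receives informative actions, and the status records their sum. When the sum reaches $4h$, the subject becomes *ready* and returns to uniform actions. Unselected subjects who are not ready at the end are *out*.

3. **Trial ($J$ blocks, each with positions $i=0,\dots,k-1$).** Selected subjects start the trial *active*. Just before each trial period, an independent lottery admits a mass $q$ of ready subjects, who also become active. Active subjects receive informative actions. They remain active after $+1$ and are out after $-1$.

On admission, the bit is kept with probability $\rho$ and is otherwise redrawn. This choice is unobserved, so it multiplies the mean of $U$ by $\rho$. For admission to position $i$ of block $j$, we set
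$$\rho=\frac{u(h-k+i)}{u(4h)}\quad(i\ge1),\qquad \rho=\Big(1+\frac{s_j}q\Big)\frac{u(h-k)}{u(4h)}\quad(i=0).\tag{1}$$
Here $s_j$ is the active mass carried into block $j$ before admissions, with $s_1=q$.

After the last action of each block, every subject takes a test with result $Y\in\{\pm1\}$. A subject who is still active after that action is *exposed*. For an exposed subject,
$$\mathbb E[Y\mid U]=\theta(\delta-U)/2,\tag{2}$$
and $U$ is then redrawn. For all others, $Y$ is an independent fair sign. Admissions for the next period take place after the test.

The score starts at zero and adds the test results until it reaches $\pm M$, where it stays. The gain is $\Gamma\triangleq1/2+W/(2M)$, where $W$ is the final score. In any periods left after the trial, the state is the score alone. An observation consists of the test result, constant in periods without a test, and the admission indicator. Thus four observation symbols suffice.

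**Proposition 3 (Hard Models).** *Let $T$ be large and $C\ge T^2$. There is an integer $h\asymp\sqrt{TL}$ such that, for each $k\le h$, the remaining parameters can be chosen with the following properties.*

*(i) The three models satisfy (C1)–(C4), with at most $T$ states per period.*

*(ii) Their values are $1/2+\theta\Delta$, where $\Delta\gtrsim\min\{1,\varepsilon T\sqrt{L/k}\}$.*

*(iii) The law of each $k$-window is the same for all $\theta$.*

*(iv) The laws of the observed trajectory are within $(2/3)^k$ of each other in total variation. They are identical if $k=h$.*

### 4.2. Small Coverage Coefficients

When $C$ is small, there are too few ready subjects to use each only once. A variant that reuses them gives the following result.

**Proposition 4 (Hard Models with Reuse).** *Let $T$ be large and $1536\le C\le\sqrt T$. There are two models with a common design that satisfy (C1)–(C4), have the same law of the observed trajectory, and have values $1/2\pm\Delta$ with $\Delta\gtrsim\min\{1,\varepsilon\sqrt{CT}\}$.*

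## 5. Performance Analyses: Theoretical Results

We now combine the upper and lower bounds. Throughout this section, $T$ is large and the models satisfy (C1)–(C4). We first describe the ambiguity that no amount of data removes.

**Theorem 1 (Unlimited Trajectories).**

*(i) If $C\ge T^2$, then $R_\infty\asymp\min\{1,\varepsilon T^{3/4}L^{1/4}\}$.*

*(ii) If $1536\le C\le\sqrt T$, then $R_\infty\asymp\min\{1,\varepsilon\sqrt{CT}\}$.*

The error $R_\infty$ is nondecreasing in $C$. Hence, for $\sqrt T\le C\le T^2$, it equals $\min\{1,\varepsilon T^{3/4}\}$ up to a factor $O((\log T)^{1/4})$. The error therefore grows like $\sqrt C$ until $C$ reaches $\sqrt T$, and then changes only logarithmically over all polynomial values of $C$. The order $\varepsilon T$ returns when $C$ is exponential in $T$.

The next result shows that long windows are necessary. Its case $k=1$ covers every method computed from the laws of one-step transitions, whatever basis functions or weight modifiers it uses.

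**Theorem 2 (Windows).** *If $C\ge T^2$ and $1\le k\le\sqrt{TL}$, then*
$$R^{[k]}\asymp\min\{1,\varepsilon T\sqrt{L/k}\}.$$

Long windows, however, require many subjects.

**Theorem 3 (Finite Samples).** *If $C\ge T^2$, $N\ge T$, and $n\ge(TNC/\varepsilon)^8$, then*
$$R_n\asymp\min\Big\{1,\ \varepsilon T^{3/4}L^{1/4}+\varepsilon T\sqrt{\frac{L}{\log n}}\Big\}.$$

Block V-Learning attains all of these rates. To interpret Theorem 3, suppose that $C$, $N$, and $1/\varepsilon$ are polynomial in $T$. With polynomially many subjects, the minimax error has order $\min\{1,\varepsilon T\}$. If $R_\infty\to0$, then $\exp(\Theta(\sqrt{T\log T}))$ subjects are necessary and sufficient to come within a constant factor of $R_\infty$.

## 6. Implications for Learning Under BUC

**Remark 1 (Trajectory Weighting).** Let $U$ be a uniform bit that never changes and is revealed only by $O_{T+1}$. Let $\Gamma=\mathbf 1\{U=1\}$, and let every action be informative with $\kappa=\varepsilon/4$. A state that is constant through period $T$ satisfies (C1)–(C4) with $C=1$. Always choosing $+1$ has value $1/2$, whereas $V^{(T)}=(1+\tanh(\varepsilon T/4))/2$. This is an instance of the accumulation described by Namkoong et al. (2020). Together with Proposition 1(i), it shows that trajectory weighting has worst-case bias of order $\min\{1,\varepsilon T\}$.

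For example, take $\varepsilon=T^{-0.9}$ and $C=T^2$. Trajectory weighting and all one-step methods then have worst-case error bounded away from zero, while $R_\infty\to0$.

**Remark 2 (Pessimism Levels).** Take the cloud of all models that satisfy (C1)–(C4) and generate a given data law. ADTRs evaluate a regime by $\alpha\inf V+(1-\alpha)\sup V$ over the cloud. By Proposition 1, this is within $O(\varepsilon T^{3/4}L^{1/4})$ of the single number $V^{(\lfloor\sqrt{TL}\rfloor)}$ for every $\alpha\in[0,1]$.

Conversely, take $k=h$ in Proposition 3, and offer an outside option known to be worth $1/2$. The models $\theta=\pm1$ generate the same data and call for opposite choices. In one of them, any decision rule loses at least $\Delta/2\asymp R_\infty$ in expectation relative to an oracle. Tuning $\alpha$ cannot remove this loss.

Finally, Proposition 4(ii) of Saghafian (2021) asserts that the value lies between two modified one-step recursions. For nonnegative gains, these multiply each importance weight by $\eta^{-1}$ and by $\eta$, respectively. We read their expectations as being under the data-generating law, as their sample-average implementation requires.

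**Corollary 1 (The One-Step Bounds Can Fail).** *There is a constant $c>0$ such that, for all large $T$, some POMDP with horizon $T+1$ satisfies positivity and BUC with $\eta=\exp(T^{-3/2})$ and has the following property. After division by the common discount factor $\beta^T>0$, its value is at least $1/2+c$, while the upper recursion equals $\eta^{T+1}/2=1/2+o(1)$.*

The modifiers correct for confounding of the current action. They do not correct for confounding already carried by the subjects who share the current belief. The corollary does not affect the trajectory bounds of Saghafian (2021), or his results under sequential ignorability.

## 7. Conclusion

Under (C1)–(C4) with polynomial coverage, a sufficient state reduces the horizon dependence of confounding error from $T$ to at most $T^{3/4}$, up to a logarithmic factor. This exponent is optimal once $C\ge\sqrt T$. For polynomial $C\ge T^2$, attaining it in the worst case requires long windows and superpolynomially many subjects, unless the limiting error is already of constant order.

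Our hard models are time-inhomogeneous, and their number of observed states grows with $T$. Better rates may hold for a fixed stationary POMDP. We also leave open the exact logarithmic factor for $\sqrt T<C<T^2$, and the finite-sample rate for $C<T^2$.

## Appendix A: Proofs

Write $D(p,p')\triangleq1-\sum\sqrt{pp'}$ for the squared Hellinger distance. Recall that $\sqrt D$ is a metric, that $D$ does not increase under marginalization, and that $D\le\mathrm{KL}/2$. We also use
$$e^{-x}p'\le p\le e^xp'\quad\Longrightarrow\quad D(p,p')\le x^2/8.\tag{3}$$
Indeed, the hypothesis gives $p+p'\le2\cosh(x/2)\sqrt{pp'}$, and $1/\cosh(x/2)\ge1-x^2/8$. Lemmas 1–3 are proved in Appendix B.

### Proof of Proposition 1

**Part (i).** Fix a block that starts at $t$. Let $\tilde P$ be the law that uses $\lambda$ before period $t$ and $\mu$ from period $t$ on. Let $Q$ be the law that uses $b$ before period $t$ and $\mu$ from then on.

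Given $Z_t=z$, denote the laws of the block's actions and observations under $Q$, $\tilde P$, and $P^{(k)}$ by $K_z$, $\tilde K_z$, and $\hat K_z$. By (C1), $K_z$ is also the law of the block under $P^e$, given any observed past that leads to $z$.

*Step 1: bias within the block.* Let $\bar b_s$ be the law of $A_s$ under $P^b$, given $Z_t$ and the block's earlier actions and observations. It is an average of values of $\lambda_s$ that share the same $Z_s$. Hence (C2) gives $\lambda_s/\bar b_s\in[e^{-2\varepsilon},e^{2\varepsilon}]$.

For a path $\omega$ through the block,
$$\hat K_z(\omega)=P^b(\omega\mid Z_t=z)\prod_s\frac{\mu_s}{\bar b_s}.$$
Expand $P^b(\omega\mid Z_t=z)$ as a sum over $\mathbf H^u_t$ and the hidden states in the block. Each resulting term of $\hat K_z(\omega)$ is the corresponding term of $\tilde K_z(\omega)$ multiplied by $\prod_s\lambda_s/\bar b_s$. By (3),
$$D(\tilde K_z,\hat K_z)\le\varepsilon^2k^2/2.\tag{4}$$

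*Step 2: bias inherited from the past.* We claim that
$$\sum_zd^e_t(z)\,D(K_z,\tilde K_z)\le e^2\varepsilon^2TL.\tag{5}$$
On full histories, let $\Lambda\triangleq d\tilde P/dQ=\prod_{s<t}\lambda_s/b_s$. Since $|\log\Lambda|\le\varepsilon T$, the two conditional laws given $Z_t=z$ have ratio within $e^{\pm2\varepsilon T}$. Thus (3) proves (5) when $L=T$.

Now let $L=\log(3C)\ge1$, and put $v\triangleq(\varepsilon^2TL)^{-1/2}$. We may assume $v\ge1$, because $D\le1$. With $F\triangleq\Lambda^{-1/2}$, the Hellinger affinity of $\tilde P(\cdot\mid z)$ and $Q(\cdot\mid z)$ is
$$a_z=\tilde{\mathbb E}[F\mid z]\big/\tilde{\mathbb E}[F^2\mid z]^{1/2}.$$
Therefore
$$D(K_z,\tilde K_z)\le1-a_z^2=\min_c\tilde{\mathbb E}[(1-cF)^2\mid z]\le\tilde{\mathbb E}[(1-F)^2\mid z].$$
For $y\ge0$, convexity gives $e^y-1\le e^{vy}/v$. Hence $(1-F)^2\le v^{-2}e^{v|\log\Lambda|}$.

Under $\tilde P$, the state $Z_t$ has law $d^b_t$. Reweighting $\tilde P$ by $d^e_t(Z_t)/d^b_t(Z_t)$ therefore gives a probability law $P^*\le C\tilde P$. Applying Lemma 1 period by period gives $\tilde{\mathbb E}\Lambda^x\le e^{\varepsilon^2Tx^2}$ for $|x|\ge1$. By Jensen's inequality,
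$$\mathbb E^*e^{v|\log\Lambda|}\le\big(C\,\tilde{\mathbb E}e^{Lv|\log\Lambda|}\big)^{1/L}\le(2C)^{1/L}e^{\varepsilon^2TLv^2}\le e^2.$$
This proves (5).

*Step 3: combining the blocks.* There are at most $2T/k$ blocks. By (4), (5), and the triangle inequality for $\sqrt D$,
$$\sum_{\text{blocks}}\mathbb E^eD(K_{Z_t},\hat K_{Z_t})\le\frac{2T}k\big(2e^2\varepsilon^2TL+\varepsilon^2k^2\big)\le\frac{30\varepsilon^2T^2L}k+2\varepsilon^2Tk.$$
Lemma 2 now gives part (i).

**Part (ii).** Let $Q$ use $b$ in every period. Lemma 1 gives $\mathrm{KL}(P^b\|Q)\le\varepsilon^2T/2$. Marginalize to observed histories, apply the chain rule, and discard the action terms. By (C1) and convexity of KL,
$$\sum_t\mathbb E^b\,\mathrm{KL}\big(f_t(\cdot\mid Z_t,A_t)\,\|\,p_t(\cdot\mid Z_t,A_t)\big)\le\varepsilon^2T/2.$$
Since $d^e_t\mu_t\le(C/c_0)d^b_tb_t$, it follows that $\sum_t\mathbb E^eD(p_t,f_t)\le C\varepsilon^2T/(4c_0)$. Apply Lemma 2. ∎

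### Proof of Proposition 2

Call a state *rare* in period $t$ if $d^b_t(z)<n^{-1/8}$. By (C4), $P^e$ visits a rare state with probability at most $TNCn^{-1/8}$. Under $P^{(k)}$, this probability is larger by at most $\psi(k)$.

Suppose $x$ starts at a state that is not rare. Then $P^{(k)}(X_s=x)$ is at most the product of the factors $f$ along $x$. By (C3), $P^b(X_s=x)$ is at least $n^{-1/8}c_0^k$ times that product. Hence
$$P^{(k)}(X_s=x)\le n^{1/8}c_0^{-k}P^b(X_s=x).$$

Let $\hat f_s$ be the empirical kernel. By the triangle inequality, $\sum_xP^b(X_s=x)\,\mathrm{TV}(f_s(\cdot\mid x),\hat f_s(\cdot\mid x))$ is at most the $\ell_1$ distance between the true and empirical laws of $(X_s,O_{s+1})$. By Cauchy–Schwarz, this distance has mean at most $\sqrt{N(|\mathscr A||\mathscr O|)^k/n}$.

Couple the processes driven by $f$ and $\hat f$ until they first differ. The expected total variation distance between them is at most
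$$\psi(k)+TNCn^{-1/8}+Tn^{1/8}\sqrt{NB^k/n}\ \le\ \psi(k)+2TNCn^{-1/8}.$$
Adding the bias $\psi(k)$ completes the proof. ∎

### Proof of Proposition 3

*Step 1: parameters and feasibility.* Set
$$r\triangleq\lfloor T/3\rfloor,\quad \ell\triangleq\min\{r,\lfloor\log_2C\rfloor-1\},\quad g\triangleq\lfloor\ell/10\rfloor,\quad h\triangleq\Big\lfloor\tfrac g8\sqrt{\lfloor r/g\rfloor}\Big\rfloor,\quad J\triangleq\lfloor r/k\rfloor,$$
and let preparation last $r$ periods. For large $T$, we have $\ell\ge20$, $\ell\asymp L$, $h\asymp\sqrt{TL}$, $4h\le r$, and $J\asymp T/k$. Also,
$$2/C\le q\le4/T^2.$$
The three phases fit within the horizon. Each period has at most $\max\{2r+2,\,3(2M+1)\}\le T$ states.

Given $U=1$, the sum of informative actions dominates a fair random walk. Apply Lemma 3 to $g$ consecutive groups of $\lfloor r/g\rfloor$ steps. A subject is unselected and has $U=1$ with probability at least $1/4$, so the ready mass is at least
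$$\tfrac14\,16^{-g}\ge2^{-\ell/2}\ge rq.$$
This suffices for all admissions.

Since $\kappa\le1/8$, every action probability lies in $[1/3,2/3]$. By induction, the active mass never exceeds $3q$, and so $s_j\le2q$. We have $4\kappa h\le1/2$, and $0.9y\le\tanh y\le y$ on $[0,1/2]$. Thus $u(4h)\ge3u(h)$, and the numbers in (1) are probabilities.

The status and the bit evolve without reference to the test results. Their joint law, the lotteries, and the numbers $s_j$ therefore do not depend on $\theta$. When $\theta=0$, the score is independent of the status and the bit.

*Step 2: conditions (C1)–(C3).* Under any policy that uses only the observed history, $U$ is uniform given that history. This is because $U$ is redrawn after the only observations that depend on it. Hence (C1) holds. Any two action probabilities at the same state have ratio at most $e^{2\kappa}$, which gives (C2). Condition (C3) was checked in Step 1.

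*Step 3: values.* Under $P^e$, the subject is exposed at every test. The results are independent with mean $\theta\delta/2$. Let $\sigma\le J$ be the number of results added to the score. Since $\delta J/2\le\sqrt J/16$, Kolmogorov's maximal inequality gives
$$P^e(\sigma<J)\le(16/31)^2<1/3.$$
By Wald's identity, $\mathbb E^eW=\theta\delta\,\mathbb E^e\sigma/2$. By symmetry, $\mathbb E^e\sigma$ is the same for $\theta=\pm1$. Using $M\le3\sqrt J$, we obtain $V=1/2+\theta\Delta$ with
$$\Delta\ge\frac{\delta\,(2J/3)}{4M}\ge\frac{\kappa h\sqrt J}{20}\ge\frac{\min\{1,\varepsilon h\sqrt J\}}{160}.\tag{6}$$
This proves (ii).

*Step 4: windows.* Under $P^b$, a ready subject has level $4h$ given the entire observed history. A subject admitted to position $i\ge1$ therefore has level $h-k+i$. Subjects carried into a block have level zero. By (1), $U$ has level $h-k$ given only that the subject is active in position zero.

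We show by induction that the law of $(Z,U)$ at the start of each block does not depend on $\theta$. This is clear for the first block. Suppose it holds for block $j$. By comparison with $\theta=0$, the bit then has level $h-k$ given any active state, whatever the score.

Let $\Phi$ consist of the state at the start of block $j$ and all observed data through the block's last action. Given $\Phi$, an exposed subject has level $h$. Indeed, that subject either was active in position zero and received $+1$ exactly $k$ times, or was admitted to position $i\ge1$ and received $+1$ exactly $k-i$ times. By (2), the test is fair given $\Phi$.

An exposed subject's bit is then redrawn, and an unexposed subject's result is independent of everything else. Hence the joint law of $\Phi$, the next observation, and the next pair $(Z,U)$ does not depend on $\theta$. This completes the induction.

The parameter $\theta$ plays no further role until the next test. Thus the observed data from the start of block $j$ until just before the result of test $j+1$ have a law that does not depend on $\theta$. For $j=J$, this holds through the end of the horizon. Tests are $k$ periods apart, so every $k$-window lies within such a stretch or precedes the first test result. This proves (iii).

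*Step 5: trajectories.* Given the full observed history, the conditional law of $U$ does not depend on $\theta$, because $U$ is redrawn after each exposure. Thus $\theta$ enters the probability of an observed trajectory only through exposures at a level other than $h$.

If $k=h$, then (1) gives $\rho=0$ in position zero. Every subject active in that position has level zero given the full history. All exposures then occur at level $h$, and the trajectory laws coincide.

If $k<h$, an exposure at another level requires being active in position zero of a block and receiving $+1$ throughout it. The trajectory laws agree outside this event, whose probability is at most $3Jq(2/3)^k\le(2/3)^k$. This proves (iv).

*Step 6: coverage.* By (iii), $d^b_t$ is the same as under $\theta=0$. It is therefore the product of the law of the status and the law $\nu_t$ of a score driven by fair tests. In each period, the evaluation policy occupies a single status, whose mass is at least $q$.

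Consider a stopped sequence of test results with sum $w$. Its likelihood ratio under $P^e$, relative to fair tests, is
$$\prod_i(1+\theta\delta Y_i/2)\le e^{\theta\delta w/2}\le e^{\delta M/2}\le e^{3/16}<2.$$
Hence $d^e_t\le(2/q)d^b_t\le Cd^b_t$, which completes (i). ∎

### Proof of Proposition 4

Set $\ell\triangleq\lfloor\log_2C\rfloor-1$ and $k=h\triangleq\lfloor2^\ell/192\rfloor$. Then $2\le h\le\sqrt T/384$, $h\asymp C$, and $2/q\le C$.

An *epoch* consists of a gate, a preparation of $64h^2$ periods, and a trial of $h$ blocks. We run as many epochs as fit within the horizon. Between epochs, the status is reset and the bit is redrawn, but the score is kept. The total number of tests is $J\asymp T/h$, and we use this $J$ to define $M$ and $\kappa$. By Lemma 3, the ready mass in each epoch is at least $1/64\ge3hq$.

We make two changes to the trial.

1. An active subject who receives $-1$ in position $i\ge2$ *pauses*, receives uniform actions, and becomes active again in position $i-1$ of the next block. The status records this position. A subject who receives $-1$ in position 0 or 1 is out.
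2. Admissions to position $i$ use $\rho=u(i)/u(4h)$, and they bring the active mass up to exactly $q$.

By induction, every subject active in position $i$ has level $i$ given the full observed history.

We check that the admissions are feasible. Before admissions, the active mass in position zero is at most $q$. With $\gamma\triangleq\tanh\kappa$, the mass in position $i\ge1$ is at most
$$q\,\frac{1+\gamma u(i-1)}2+q\,\frac{1-\gamma u(i+1)}2\le q.$$
The required admissions are therefore nonnegative. Every subject admitted during an epoch is either active at some time in its last block, or went out in an earlier block. The first group has mass at most $hq$, and the second has mass at most $2q$ per block. Total admissions are thus at most $3hq$, which the ready mass supplies.

All exposures occur at level $h$, so the observed law does not depend on $\theta$, as in Step 5 above. Steps 2, 3, and 6 apply unchanged. Finally, (6) gives $\Delta\gtrsim\min\{1,\varepsilon\sqrt{hT}\}\asymp\min\{1,\varepsilon\sqrt{CT}\}$. ∎

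### Proofs of Theorems 1–3

*Upper bounds.* All the estimators take values in $[0,1]$, so their errors are at most one. For $k\le\sqrt{TL}$, we have $\psi(k)\le42\,\varepsilon T\sqrt{L/k}$. Since $V^{(k)}$ depends only on the laws of $k$-windows, Proposition 1(i) gives the upper bound in Theorem 2. Taking $k=\lfloor\sqrt{TL}\rfloor$ gives that in Theorem 1(i). Proposition 1(ii) gives that in Theorem 1(ii).

For Theorem 3, apply Proposition 2 with
$$k=\min\big\{\lfloor\sqrt{TL}\rfloor,\ \lfloor\log n/(2\log B)\rfloor\big\}.$$
This is at least one for large $T$. The term $2TNCn^{-1/8}$ is at most $2\varepsilon$ and is absorbed in the stated rate.

*Lower bounds.* We use Le Cam's two-point argument. Suppose two models have values $1/2\pm\Delta$ and give the estimator inputs with laws $P_\pm$. Integrating the triangle inequality against $\min\{P_+,P_-\}$ shows that any estimator has error at least $\Delta(1-\mathrm{TV}(P_+,P_-))$ in one of them.

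Theorem 1 follows from Proposition 3 with $k=h$ and from Proposition 4. For $k\le h$, Theorem 2 follows from Proposition 3(iii). For $h<k\le\sqrt{TL}$, it follows from $R^{[k]}\ge R_\infty$ and $h\asymp\sqrt{TL}$.

For Theorem 3, use Proposition 3 with $k=\min\{h,\lceil3\log(2n)\rceil\}$. The two sample laws are either identical or within $n(2/3)^k\le1/2$ in total variation. Hence $R_n\ge\Delta/2$, which has the stated order. ∎

### Proof of Corollary 1

Use Proposition 3 with $C=e^T$, $k=1$, $\varepsilon=T^{-3/2}$, and $\theta=1$. Then $L=T$, so $\Delta$ is at least a positive constant.

Regard the model as a POMDP with hidden state $(t,Z_t,U_t)$ and observation $(t,Z_t)$. Pay the gain $\Gamma$ in an additional period with uniform actions. By Step 2 of the proof of Proposition 3, the Bayesian belief operator returns a point mass on $(t,Z_t)$ times the uniform law on $U$. Conditioning on the belief is therefore the same as conditioning on $(t,Z_t)$. The required BUC and positivity conditions follow from (C2) and (C3).

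Only the last period carries a gain, so the upper recursion equals $\beta^T\eta^{T+1}V^{(1)}$. By Proposition 3(iii), $V^{(1)}$ is the same as under $\theta=0$. There all tests are fair, so $V^{(1)}=1/2$. The true value is $\beta^T(1/2+\Delta)$. ∎

## Appendix B: Supplementary Results and Proofs

The following tools are standard, and we include proofs for completeness. Lemma 1 is familiar from differential privacy (see Bun and Steinke 2016). Lemma 2 is a total variation form of the Hellinger chain rule (see Jayram 2009).

**Lemma 1.** *If distributions $\lambda$ and $b$ satisfy $|\log(\lambda/b)|\le\varepsilon$, then $\mathrm{KL}(\lambda\|b)\le\varepsilon^2/2$. Moreover, $\mathbb E_\lambda(\lambda/b)^x\le e^{\varepsilon^2x^2}$ for $|x|\ge1$.*

*Proof.* Hoeffding's lemma gives $\mathbb E_\lambda(\lambda/b)^x\le\exp(x\,\mathrm{KL}(\lambda\|b)+x^2\varepsilon^2/2)$ for all real $x$. At $x=-1$ the left side equals one, which proves the first claim. Substituting that bound proves the second. ∎

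**Lemma 2.** *Let $P$ and $P'$ be laws of a finite sequence, with successive conditional kernels $p_j$ and $p'_j$. Put $D_j\triangleq D(p_j,p'_j)$ and $\bar D\triangleq\mathbb E_P\sum_jD_j$. Then $\mathrm{TV}(P,P')\le6\sqrt{\bar D}$.*

*Proof.* Let $\xi_j\triangleq\sqrt{p'_j/p_j}-1$, evaluated along the sequence. Given the past, $\xi_j$ has mean $-D_j$ and second moment at most $2D_j$ under $P$. Orthogonality of martingale differences gives $\mathbb E_P|\sum_j\xi_j|\le\sqrt{2\bar D}+\bar D$. Also,
$$\Big(1-\prod_j(1+\xi_j)\Big)_+\le\Big|\sum_j\xi_j\Big|+4\sum_j\xi_j^2.$$
If some $\xi_j<-1/2$, this holds because the right side exceeds one. Otherwise it follows from $\log(1+x)\ge x-x^2$ and $e^y\ge1+y$. Since $1-x^2\le2(1-x)$,
$$\mathrm{TV}(P,P')=\mathbb E_P\Big(1-\prod_j(1+\xi_j)^2\Big)_+\le2\sqrt{2\bar D}+18\bar D.$$
This is at most $6\sqrt{\bar D}$ when $\bar D\le1/36$. For larger $\bar D$ the claim is trivial. ∎

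**Lemma 3.** *A sum $\Sigma$ of $s$ independent fair signs satisfies $P(\Sigma\ge\sqrt s/2)\ge1/16$.*

*Proof.* We have $\mathbb E\Sigma^2=s$ and $\mathbb E\Sigma^4\le3s^2$. The Paley–Zygmund inequality gives $P(\Sigma^2\ge s/4)\ge3/16$, and symmetry completes the proof. ∎
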